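# A Short Proof of Convergence for Conditional Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Bayesian quadrature (CBQ) estimates a parametric expectation by applying Bayesian quadrature at $T$ parameter values, with $N$ nodes each, and then regressing on the results. Naslidnyk (2026) bounds its error by $\mathcal O(N^{-s_{\mathcal X}/d+\varepsilon}+T^{-1/4})$, using an analysis of kernel ridge regression with noisy importance weights. We give a short proof that uses no integral operators and no earlier convergence theorem for kernel methods. One sampling inequality, proved here by rescaling the domain, controls both stages. The argument covers every regulariser that the statement allows, and removes $\varepsilon$ for the regulariser used in the original proof. The same inequality gives the rate for the optimally-weighted estimator of the maximum mean discrepancy (MMD).

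## 1 Introduction

We consider approximating the function

$$I(\theta)=\int_{\mathcal X}f(x,\theta)\,\mathbb P_\theta(\mathrm dx),\qquad \theta\in\Theta,$$

from a limited number of evaluations of $f$. CBQ was introduced for this task by Chen et al. (2024), and is the subject of Chapter 4 of the thesis of Naslidnyk (2026). The difficulty in analysing it is that the second stage weights each observation by a random variance, which is correlated with the error of that observation.

The thesis has four largely independent core chapters. Our subject is the CBQ convergence theorem, which it calls its main theoretical result (Section 4.3, proved in Appendix B.1). We also reprove the rate for the optimally-weighted MMD estimator, which its Appendix A.1 calls the main theorem. We do not treat the chapters on calibration and quantile embeddings.

**Contributions.** The existing proof for CBQ passes through eight intermediate results. It also imports:

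- an interpolation error bound (Wynne et al., 2021);
- a fill distance estimate (Oates et al., 2019);
- a Bernstein inequality in Hilbert space (Caponnetto and De Vito, 2007);
- an operator decomposition for importance-weighted regression (Gogolashvili et al., 2023).

We replace all of these with two lemmas and one proposition. Beyond basic facts on Sobolev spaces, the tools are Markov's inequality and the binomial Chernoff bound.

Two observations deal with the random weights. First, CBQ minimises a penalised sum of squares, and comparison with $I$ bounds the minimum however the weights and errors are correlated. Second, the analysis may discard every parameter value whose variance exceeds twice the bound on its mean. The remaining values still fill $\Theta$.

**Related work.** Sampling inequalities originate in Duchon (1978) and Narcowich et al. (2005). Combining them with the minimising property of a smoothing spline is a classical device (Utreras, 1988; Wendland and Rieger, 2005), which we adapt.

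The logarithm-free rate for integration at random nodes in Lemma 2 is due to Krieg and Sonnleitner (2020). Krieg et al. (2021) derive it from pointwise estimates on cones whose random radii have exponential tails. We borrow that idea, but use scaled copies of the domain, one deterministic scale at a time. This avoids cone geometry and moving least squares. The bump functions that we use for very small regularisers follow Rakhlin and Zhai (2019) and Buchholz (2022).

The closest later analysis is that of Chen et al. (2025). They use kernel ridge regression theory to obtain fast rates for nested expectations and for a homoscedastic variant of CBQ, with tuned regularisers in both stages. Their estimator does not have the random weights considered here.

## 2 Background

We write $A\lesssim B$ when $A\le CB$ for a constant depending only on the fixed data of the problem. Such constants never depend on sample sizes, the confidence level $\delta$, or the scale $r$. The Lebesgue measure of a set $E$ is $|E|$.

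### 2.1 Sobolev spaces

Let $D\subset\mathbb R^m$ be open, bounded and convex, and let $s=k+\tau$ with $k$ an integer and $0\le\tau<1$. The space $\mathcal W^s(D)=\mathcal W^{s,2}(D)$ has norm $\|\cdot\|_s$. Its top-order seminorm on $A\subseteq D$ is given by

$$|g|_{s,A}^2=\sum_{|\alpha|=k}\int_A|D^\alpha g|^2\quad\text{or}\quad |g|_{s,A}^2=\sum_{|\alpha|=k}\iint_{A\times A}\frac{|D^\alpha g(y)-D^\alpha g(y')|^2}{\|y-y'\|^{m+2\tau}}\,\mathrm dy\,\mathrm dy',$$

for $\tau=0$ and $\tau>0$ respectively. We use three standard facts, the last only for Theorem 2.

- **(F1) Embedding** (Adams and Fournier, 2003). The space $\mathcal W^s(D)$ embeds continuously in $\mathcal W^{t}(D)$ for $t\le s$. If $s>m/2$, its elements are continuous and $\|g\|_\infty\lesssim\|g\|_s$.
- **(F2) Bramble–Hilbert lemma** (Dupont and Scott, 1980). For each $g\in\mathcal W^s(D)$ there is a polynomial $\pi$ of degree less than $s$ with $\|g-\pi\|_s\lesssim|g|_{s,D}$.
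- **(F3) Extension and interpolation** (McLean, 2000, Appendices A and B). There is a bounded extension operator $\mathcal W^s(D)\to\mathcal W^s(\mathbb R^m)$. A linear map that is bounded $\mathcal W^t(\mathbb R^d)\to\mathcal W^t(D)$ for $t=0$ and $t=s$ is bounded for all $t\in[0,s]$.

A *Sobolev kernel* of smoothness $s>m/2$ is a kernel whose reproducing kernel Hilbert space (RKHS) is $\mathcal W^s(D)$, with an equivalent norm. This space contains all smooth bump functions, so Gram matrices at distinct points are invertible.

### 2.2 Bayesian quadrature

Let $k$ be a Sobolev kernel on $D$, let $\mathbb P$ be a probability measure with a density, and set $\mu=\int k(\cdot,x)\,\mathbb P(\mathrm dx)$. At distinct nodes $x_{1:N}$, Bayesian quadrature (BQ) has weights and variance

$$w=k(x_{1:N},x_{1:N})^{-1}\mu(x_{1:N}),\qquad \sigma^2=\int\mu\,\mathrm d\mathbb P-w^\top\mu(x_{1:N}).$$

The residual $\zeta=\mu-\sum_nw_nk(\cdot,x_n)$ vanishes at every node. It satisfies the familiar identities

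$$\int g\,\mathrm d\mathbb P-\sum_{n=1}^Nw_ng(x_n)=\langle g,\zeta\rangle_{\mathcal H_k},\qquad \sigma^2=\int\zeta\,\mathrm d\mathbb P=\|\zeta\|_{\mathcal H_k}^2. \tag{1}$$

The first is the reproducing property, and the second follows by taking $g=\zeta$. Taking for $g$ a bump function that avoids the nodes and has positive integral shows that $\sigma>0$.

### 2.3 Conditional Bayesian quadrature

Let $k_{\mathcal X}$ and $k_\Theta$ be kernels with RKHSs $\mathcal H_{\mathcal X}$ and $\mathcal H_\Theta$, and let $\lambda\ge0$ be a regulariser.

**Stage 1.** For each $t\le T$, apply BQ with kernel $k_{\mathcal X}$ and nodes $x^t_{1:N}$ to the integral $I(\theta_t)$. Call the estimate $y_t$ and its variance $\sigma_t^2$.

**Stage 2.** With $v_t=\lambda+\sigma_t^2$, define

$$I_{\mathrm{CBQ}}(\theta)=k_\Theta(\theta,\theta_{1:T})\big(k_\Theta(\theta_{1:T},\theta_{1:T})+\operatorname{diag}(v_{1:T})\big)^{-1}y_{1:T}.$$

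## 3 Theoretical Guarantees

**Theorem 1.** *Let $s_f>d/2$, let $s_I>p/2$ be an integer, and suppose that*

$$\sup_{\theta\in\Theta}\max_{|\alpha|\le s_I}\|D_\theta^\alpha f(\cdot,\theta)\|_{\mathcal W^{s_f}(\mathcal X)}<\infty.$$

*Assume the following.*

- **A1.** *The sets $\mathcal X\subset\mathbb R^d$ and $\Theta\subset\mathbb R^p$ are open, bounded and convex.*
- **A2.** *The blocks $(\theta_t,x^t_{1:N})$ are independent, $\theta_t\sim\mathbb Q$, and given $\theta_t$ the nodes $x^t_{1:N}$ are i.i.d. from $\mathbb P_{\theta_t}$.*
- **A3.** *The density $q$ of $\mathbb Q$ lies between two positive constants. The densities $p_\theta$ of $\mathbb P_\theta$ satisfy $\inf_{\theta,x}p_\theta(x)>0$ and $\sup_\theta\max_{|\alpha|\le s_I}\|D_\theta^\alpha p_\theta\|_\infty<\infty$.*
- **A4.** *The kernels $k_{\mathcal X}$ and $k_\Theta$ are Sobolev, with real smoothness $s_{\mathcal X}\in(d/2,s_f]$ and $s_\Theta\in(p/2,s_I]$.*
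- **A5.** *There is a fixed $a$ with $0\le\lambda\le aT^{1/2}$.*

*Then there is a constant $C$ such that, for all $N,T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|I_{\mathrm{CBQ}}-I\|_{\mathcal L^2(\Theta)}\le C\log(e/\delta)\Big(\delta^{-1/2}N^{-s_{\mathcal X}/d}\log(eN)+T^{-1/4}\Big).$$

*The factor $\log(eN)$ can be deleted if $\lambda\ge\lambda_0$ for a fixed $\lambda_0>0$, or if $s_\Theta>3p/4$.*

The proof is in Appendices A.1–A.4. The assumptions are those of the thesis, where $s_I$ is an integer by its definition of Sobolev spaces. We use derivatives in $\theta$ only to show that $I\in\mathcal H_\Theta$, so any other condition ensuring this would serve.

To recover the bound in the thesis, set

$$C_0(\delta)=C\delta^{-1/2}\log(e/\delta)=\mathcal O(1/\delta),\qquad C_1(\delta)=C\log(e/\delta)=\mathcal O(\log(1/\delta)).$$

Neither depends on $N$, $T$ or $\varepsilon$. The error is at most

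$$C_0(\delta)N^{-s_{\mathcal X}/d+\varepsilon}+C_1(\delta)T^{-1/4}$$

for all $N\ge N_0$, where $N_0$ is chosen so that $\log(eN)\le N^\varepsilon$ from then on. As in the original proof, this threshold depends on $\varepsilon$. That proof treats only $\lambda=cT^{1/2}$ with $c$ sufficiently large. For that choice we may take $N_0=1$ and $\varepsilon=0$.

The thesis leaves open whether the rate in $T$ can reach the minimax order $T^{-s_\Theta/p}$. Our argument attains it up to a logarithm.

**Corollary 1.** *In the setting of Theorem 1, take $\lambda=T(\log(eT)/T)^{2s_\Theta/p}$. With probability at least $1-\delta$,*

$$\|I_{\mathrm{CBQ}}-I\|_{\mathcal L^2(\Theta)}\lesssim\big(\log(e/\delta)\big)^{s_\Theta/p}\Big(\delta^{-1/2}N^{-s_{\mathcal X}/d}+\big(\log(eT)/T\big)^{s_\Theta/p}\Big).$$

Finally, we state the result for the optimally-weighted estimator (Bharti et al., 2023; Naslidnyk, 2026, Section 3.3). Here $\mathrm{MMD}_k$ is the $\mathcal H_k$-distance between kernel mean embeddings. The proof is in Appendix A.5.

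**Theorem 2.** *Assume the following.*

- *The set $\mathcal U\subset\mathbb R^m$ is open, bounded and convex, and $\mathbb U$ is a probability measure on it whose density lies between two positive constants.*
- *The set $\mathcal X$ is $\mathbb R^d$ or an open, bounded, convex subset of it.*
- *The map $G:\mathcal U\to\mathcal X$ has bounded partial derivatives up to an integer order $s>m/2$, and $\mathbb P=G\#\mathbb U$ has a bounded density.*
- *The kernel $k$ on $\mathcal X$ is Sobolev of smoothness $s_k>d/2$, or Gaussian ($s_k=\infty$). The kernel $c$ on $\mathcal U$ is Sobolev of smoothness $s_c\in(m/2,\min(s_k,s)]$.*
- *The nodes $u_{1:N}$ are distinct, with fill distance $h_N=\sup_{u\in\mathcal U}\min_n\|u-u_n\|=\mathcal O(N^{-1/m})$.*

*Let $w$ be the BQ weights for $c$ and $\mathbb U$, and let $\mathbb P^w_N=\sum_nw_n\delta_{G(u_n)}$. Then $k(x,\cdot)\circ G\in\mathcal H_c$ for all $x\in\mathcal X$, and for every $\mathbb Q$ with a mean embedding,*

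$$|\mathrm{MMD}_k(\mathbb P,\mathbb Q)-\mathrm{MMD}_k(\mathbb P_N^w,\mathbb Q)|=\mathcal O(N^{-s_c/m}).$$

## 4 Conclusion

The second stage of CBQ needs only two facts about the first: each error is at most a constant times its posterior standard deviation, and the posterior variances are small on average. In particular, the BQ estimate need not be smooth in $\theta$, which the earlier proof required. We have treated the estimator as defined in the main text of the thesis. The variant in its appendix, which adds a Stage 1 regulariser and relaxes the condition on $\mathbb Q$, is not addressed here.

## A Proofs of Theoretical Results

### A.1 A sampling inequality

**Lemma 1.** *Let $D\subset\mathbb R^m$ be open, bounded and convex, and let $s>m/2$.*

*(a) Let $(z_i,\chi_i)$, $i\le n$, be i.i.d. in $D\times\{0,1\}$. Suppose that $\Pr(z_i\in A,\chi_i=1)\ge b|A|$ for some $b>0$ and all Borel $A\subseteq D$. For each $r>0$ there is a random set $E_r\subseteq D$, empty if $r\ge1$, such that $\mathbb E|E_r|\lesssim\exp(-c_0nr^m)$ and*

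$$\int_{D\setminus E_r}g^2\lesssim\frac1n\sum_{i=1}^n\chi_i\,g(z_i)^2+r^{2s}\|g\|_s^2\qquad\text{for all }g\in\mathcal W^s(D).$$

*The constants, including $c_0>0$, depend only on $D$, $s$ and $b$.*

*(b) If $g\in\mathcal W^s(D)$ vanishes on a finite set with fill distance $h$, then $\|g\|_{\mathcal L^2(D)}\lesssim h^s\|g\|_s$.*

*Proof.* **Unit scale.** Let $M$ be the dimension of the space of polynomials of degree less than $s$. Since $D$ is open, it contains $M$ points whose Vandermonde matrix is invertible. By continuity, the inverse stays bounded when these points range over small closed balls $B_1,\dots,B_M\subset D$ of a common radius $\rho$. Thus $\|\pi\|_\infty\lesssim\max_j|\pi(\xi_j)|$ for all such polynomials and all $\xi_j\in B_j$.

Take $\pi$ from (F2), so that $\|g-\pi\|_\infty\lesssim|g|_{s,D}$ by (F1). The triangle inequality gives

$$\|g\|_\infty^2\lesssim\sum_{j=1}^M\min_{B_j}g^2+|g|_{s,D}^2. \tag{2}$$

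**Rescaling.** Let $0<r<1$. For $x\in D$, the map $\phi_x(y)=x+r(y-x)$ fixes $x$, and by convexity it sends $D$ into $D$. Applying (2) to $g\circ\phi_x$ gives

$$g(x)^2\lesssim\sum_{j=1}^M\min_{\phi_x(B_j)}g^2+r^{2s-m}|g|_{s,\phi_x(D)}^2.$$

Given a finite family $Z$ of points in $D$ and $\kappa>0$, let $E$ be the set of $x$ for which some ball $\phi_x(B_j)$ contains fewer than $\kappa$ points of $Z$. A minimum is at most an average, so for $x\notin E$,

$$g(x)^2\lesssim\frac1\kappa\sum_{z\in Z\cap\phi_x(D)}g(z)^2+r^{2s-m}|g|_{s,\phi_x(D)}^2.$$

A fixed point $y$ can lie in $\phi_x(D)$ only if $\|x-y\|\le r\operatorname{diam}D$. Such $x$ form a set of measure $\lesssim r^m$. Integrating over $x$ and exchanging the order of integration therefore yields

$$\int_{D\setminus E}g^2\lesssim\frac{r^m}{\kappa}\sum_{z\in Z}g(z)^2+r^{2s}|g|_{s,D}^2. \tag{3}$$

**Part (a).** For $r\ge1$ the claim is trivial. For $r<1$, let $Z$ consist of the $z_i$ with $\chi_i=1$, put $\kappa=\frac12bnr^m|B_1|$, and take $E_r=E$. Then (3) is the required inequality.

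The number of points of $Z$ in $\phi_x(B_j)$ is binomial with mean at least $2\kappa$. By the Chernoff bound, a binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. Hence $\Pr(x\in E_r)\le Me^{-\kappa/4}$ for every $x$, and integrating over $x$ bounds $\mathbb E|E_r|$.

**Part (b).** Take $r=h/\rho$; again the claim is trivial if $r\ge1$. Otherwise each $\phi_x(B_j)$ is a closed ball of radius $h$ centred in $D$, so it contains a point of the given set. Thus (3) applies with $\kappa=1$ and $E=\emptyset$. ∎

### A.2 Stage 1 bounds

Write $e_t=y_t-I(\theta_t)$ for the Stage 1 errors.

**Lemma 2.** *We have $|e_t|\lesssim\sigma_t$. Moreover, there is a constant $K$ such that $S^2:=KN^{-2s_{\mathcal X}/d}$ satisfies $\mathbb E[\sigma_t^2\mid\theta_t]\le S^2$.*

*Proof.* By (F1) and A4, $\sup_\theta\|f(\cdot,\theta)\|_{\mathcal H_{\mathcal X}}<\infty$. The first claim then follows from (1).

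For the second, condition on $\theta_t$ and apply Lemma 1(a) to the nodes, with every $\chi_i=1$ and $b=\inf_{\theta,x}p_\theta(x)$. Put $A_0=\mathcal X$, and for $j\ge1$ put $r_j=jN^{-1/d}$ and $A_j=E_{r_j}$. The sets $A_j$ are eventually empty, so the sets $A_{j-1}\setminus A_j$ cover $\mathcal X$.

The residual $\zeta$ vanishes at the nodes and has norm $\sigma_t$, and the densities are uniformly bounded. By (1), Cauchy–Schwarz and Lemma 1(a),

$$\sigma_t^2\lesssim\sum_{j\ge1}\int_{A_{j-1}\setminus A_j}|\zeta|\lesssim\sigma_t\sum_{j\ge1}r_j^{s_{\mathcal X}}|A_{j-1}|^{1/2}.$$

Dividing by $\sigma_t$ and applying Minkowski's inequality,

$$\mathbb E[\sigma_t^2\mid\theta_t]^{1/2}\lesssim N^{-s_{\mathcal X}/d}\sum_{j\ge1}j^{s_{\mathcal X}}e^{-c_0(j-1)^d/2}\lesssim N^{-s_{\mathcal X}/d}.\qquad∎$$

### A.3 Stage 2 bounds

We first note that $I\in\mathcal H_\Theta$. By the Leibniz rule and Fubini's theorem, for $|\alpha|\le s_I$ the weak derivative of $I$ is

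$$D^\alpha I(\theta)=\sum_{\alpha'\le\alpha}\binom{\alpha}{\alpha'}\int_{\mathcal X}D_\theta^{\alpha'}f(x,\theta)\,D_\theta^{\alpha-\alpha'}p_\theta(x)\,\mathrm dx.$$

This is bounded by assumption, so $I\in\mathcal W^{s_I}(\Theta)\subseteq\mathcal H_\Theta$.

Next, $I_{\mathrm{CBQ}}$ minimises the convex functional

$$F(g)=\|g\|_{\mathcal H_\Theta}^2+\sum_{t=1}^T\frac{(g(\theta_t)-y_t)^2}{v_t}.$$

Indeed, its definition says that $I_{\mathrm{CBQ}}=\sum_ta_tk_\Theta(\cdot,\theta_t)$ with $v_ta_t=y_t-I_{\mathrm{CBQ}}(\theta_t)$, which is the condition for the gradient of $F$ to vanish. Set

$$J=F(I_{\mathrm{CBQ}}),\qquad\beta=2s_\Theta/p>1,\qquad\eta=\min\{1,\log(eT/\delta)/T\}^\beta.$$

**Proposition 1.** *For any $\lambda\ge0$, with probability at least $1-2\delta/3$, both of the following hold:*

$$J\lesssim1+T\min\Big\{1,\frac{S^2}{\delta(\lambda+S^2)}\Big\}, \tag{4}$$

$$\|I_{\mathrm{CBQ}}-I\|_{\mathcal L^2(\Theta)}^2\lesssim\frac{S^2}\delta+\frac\lambda T+\eta(1+J). \tag{5}$$

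*Proof.* **Comparison with $I$.** By minimality and Lemma 2,

$$J\le F(I)\lesssim1+\sum_{t=1}^T\frac{\sigma_t^2}{\lambda+\sigma_t^2}.$$

The sum is at most $T$, and by Jensen's inequality its mean is at most $TS^2/(\lambda+S^2)$. Markov's inequality gives (4) with probability at least $1-\delta/3$.

**Discarding large variances.** Let $\chi_t$ be the indicator of $\sigma_t^2\le2S^2$. By Lemma 2 and Markov's inequality, $\Pr(\chi_t=1\mid\theta_t)\ge1/2$. Lemma 1(a) therefore applies to the pairs $(\theta_t,\chi_t)$ with $b=\frac12\inf q$.

Choose $r$ so that $c_0Tr^p=\beta\log(eT/\delta)$. Then $\mathbb E|E_r|\lesssim\delta T^{-\beta}$, so $|E_r|\lesssim T^{-\beta}$ with probability at least $1-\delta/3$.

Let $u=I_{\mathrm{CBQ}}-I$. Use Lemma 1(a) outside $E_r$, and $\|u\|_\infty\lesssim\|u\|_{\mathcal H_\Theta}$ on $E_r$. This gives

$$\|u\|_{\mathcal L^2(\Theta)}^2\lesssim\frac1T\sum_{t=1}^T\chi_t\,u(\theta_t)^2+\eta\|u\|_{\mathcal H_\Theta}^2. \tag{6}$$

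The truncation at $1$ in the definition of $\eta$ is allowed because $\|u\|_{\mathcal L^2(\Theta)}\lesssim\|u\|_{\mathcal H_\Theta}$ always holds.

**Combining the bounds.** Since $\|I_{\mathrm{CBQ}}\|^2_{\mathcal H_\Theta}\le J$, we have $\|u\|_{\mathcal H_\Theta}^2\lesssim1+J$. When $\chi_t=1$, we have $v_t\le\lambda+2S^2$ and $e_t^2\lesssim S^2$, and so

$$u(\theta_t)^2\le2e_t^2+2(I_{\mathrm{CBQ}}(\theta_t)-y_t)^2\lesssim S^2+(\lambda+S^2)\frac{(I_{\mathrm{CBQ}}(\theta_t)-y_t)^2}{v_t}.$$

The first term on the right of (6) is therefore $\lesssim S^2+(\lambda+S^2)J/T$. By (4), this is $\lesssim S^2/\delta+\lambda/T$, which proves (5). ∎

### A.4 Proof of Theorem 1

Put $\ell=\log(e/\delta)$ and $\gamma=\min\{\beta,2\}-1\in(0,1]$. Since $\log(eT/\delta)\le\ell\log(eT)$,

$$\eta\le\ell^2\log^2(eT)\,T^{-1-\gamma}\lesssim\ell^2/T. \tag{7}$$

By A5, $\lambda/T\lesssim T^{-1/2}$. In view of (5), it remains to show that

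$$\eta J\lesssim\ell^2\big(\delta^{-1}S^2\log^2(eN)+T^{-1/2}\big),$$

without the logarithm in the first two cases below.

**Case 1: $\lambda\ge\lambda_0$.** By (4), $J\lesssim1+TS^2/\delta$. Then (7) gives $\eta J\lesssim\ell^2(T^{-1}+S^2/\delta)$. This completes the proof for the regulariser treated in the thesis. The other two cases allow $\lambda$ to be arbitrarily small.

**Case 2: $s_\Theta>3p/4$.** Here $\gamma>1/2$. By (4), $J\lesssim T$, so $\eta J\lesssim\ell^2\log^2(eT)T^{-\gamma}\lesssim\ell^2T^{-1/2}$.

**Case 3: $s_\Theta\le3p/4$.** Here $\gamma\le1/2$ and $2s_\Theta-p=p\gamma$. We compare $I_{\mathrm{CBQ}}$ with a function that interpolates the data. Fix a smooth $\psi$ supported in the open unit ball with $\psi(0)=1$, and define

$$\rho_t=\min\Big\{1,\tfrac12\min_{t'\ne t}\|\theta_t-\theta_{t'}\|\Big\},\qquad\omega=\sum_{t=1}^Te_t\,\psi\Big(\frac{\cdot-\theta_t}{\rho_t}\Big).$$

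The summands have disjoint supports, so $(I+\omega)(\theta_t)=y_t$ for all $t$. At most one summand contributes at any point, and at most two at any pair of points in the fractional seminorm. Scaling each summand gives

$$J\le F(I+\omega)=\|I+\omega\|^2_{\mathcal H_\Theta}\lesssim1+\sum_{t=1}^Te_t^2\rho_t^{-p\gamma}.$$

Condition on the block $(\theta_t,x^t_{1:N})$, which determines $e_t$. Since $q$ is bounded, a union bound over the other parameter values shows that $\rho_t^p<z$ has conditional probability $\lesssim Tz$ for every $z>0$. Hence

$$\mathbb E[\rho_t^{-p\gamma}\mid\theta_t,x^t_{1:N}]\lesssim T^\gamma+\int_{T^\gamma}^\infty Ty^{-1/\gamma}\,\mathrm dy\lesssim T^\gamma.$$

By Lemma 2 and Markov's inequality, $J\lesssim1+S^2T^{1+\gamma}/\delta$ with probability at least $1-\delta/3$. Together with $J\lesssim T$ and (7), this gives

$$\eta J\lesssim\ell^2/T+\ell^2\delta^{-1}\log^2(eT)\min\{T^{-\gamma},S^2\}.$$

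If $T^{\gamma/2}\le N^{2s_{\mathcal X}/d}$, then $\log(eT)\lesssim\log(eN)$. Otherwise $\log^2(eT)T^{-\gamma}\lesssim T^{-\gamma/2}\lesssim S^2$. In both cases the last term is $\lesssim\ell^2\delta^{-1}S^2\log^2(eN)$. The total probability of failure is at most $\delta$. ∎

*Proof of Corollary 1.* For this choice of $\lambda$ we have $\eta\le\ell^\beta\lambda/T$, and (4) gives $J\lesssim1+TS^2/(\delta\lambda)$. The right side of (5) is then $\lesssim\ell^\beta(S^2/\delta+\lambda/T)$. ∎

### A.5 Proof of Theorem 2

The density bounds give

$$\int_{\mathcal U}(g\circ G)^2\lesssim\int g^2\,\mathrm d\mathbb P\lesssim\int_{\mathbb R^d}g^2,$$

so $g\mapsto g\circ G$ is bounded from $\mathcal L^2(\mathbb R^d)$ to $\mathcal L^2(\mathcal U)$.

Let $g$ be smooth with compact support. By the chain and product rules, each derivative of $g\circ G$ of order at most $s$ is a finite sum of terms $(D^\alpha g)\circ G$, with $|\alpha|\le s$, multiplied by bounded functions that depend only on $G$. Applying the $\mathcal L^2$ bound to each $D^\alpha g$ gives $\|g\circ G\|_s\lesssim\|g\|_s$. By density and (F3), composition is bounded from $\mathcal W^{s_c}(\mathbb R^d)$ to $\mathcal W^{s_c}(\mathcal U)$.

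Every $g\in\mathcal H_k$ has an extension to $\mathbb R^d$ whose $\mathcal W^{s_c}$ norm is $\lesssim\|g\|_{\mathcal H_k}$. For Sobolev $k$ this follows from (F1) and (F3). For Gaussian $k$, the RKHS on $\mathcal X$ is the restriction of the RKHS on $\mathbb R^d$, whose Fourier weight dominates every polynomial (Wendland, 2005, Chapter 10). Since $g\circ G$ is continuous, we conclude that

$$g\circ G\in\mathcal H_c,\qquad\|g\circ G\|_{\mathcal H_c}\lesssim\|g\|_{\mathcal H_k}.$$

This applies in particular to $g=k(x,\cdot)$.

Now let $\zeta$ and $\sigma^2$ be the BQ residual and variance for $c$ and $\mathbb U$. By (1) and Lemma 1(b), $\sigma^2\lesssim\|\zeta\|_{\mathcal L^2(\mathcal U)}\lesssim h_N^{s_c}\sigma$. The reverse triangle inequality and (1) then give

$$|\mathrm{MMD}_k(\mathbb P,\mathbb Q)-\mathrm{MMD}_k(\mathbb P^w_N,\mathbb Q)|\le\sup_{\|g\|_{\mathcal H_k}\le1}|\langle g\circ G,\zeta\rangle_{\mathcal H_c}|\lesssim\sigma\lesssim h_N^{s_c}=\mathcal O(N^{-s_c/m}).\qquad∎$$

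## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev Spaces*. Elsevier.

Bharti, A., Naslidnyk, M., Key, O., Kaski, S. and Briol, F.-X. (2023). Optimally-weighted estimators of the maximum mean discrepancy for likelihood-free inference. *ICML*, PMLR 202.

Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 331–368.

Chen, Z., Naslidnyk, M. and Briol, F.-X. (2025). Nested expectations with kernel quadrature. *ICML*. arXiv:2502.18284.

Chen, Z., Naslidnyk, M., Gretton, A. and Briol, F.-X. (2024). Conditional Bayesian quadrature. *UAI*, PMLR 244, 648–684.

Duchon, J. (1978). Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines. *RAIRO Anal. Numér.* 12, 325–334.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 441–463.

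Gogolashvili, D., Zecchin, M., Kanagawa, M., Kountouris, M. and Filippone, M. (2023). When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020.

Krieg, D., Novak, E. and Sonnleitner, M. (2021). Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055.

Krieg, D. and Sonnleitner, M. (2020). Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

McLean, W. (2000). *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 743–763.

Naslidnyk, M. (2026). *Scalable Kernel-Based Distances for Statistical Inference and Integration*. PhD thesis, University College London. arXiv:2602.21846.

Oates, C. J., Cockayne, J., Briol, F.-X. and Girolami, M. (2019). Convergence rates for a class of estimators based on Stein's method. *Bernoulli* 25, 1141–1159.

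Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Utreras, F. I. (1988). Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory* 52, 1–27.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Wendland, H. and Rieger, C. (2005). Approximate interpolation with applications to selecting smoothing parameters. *Numer. Math.* 101, 729–748.

Wynne, G., Briol, F.-X. and Girolami, M. (2021). Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *J. Mach. Learn. Res.* 22(123), 1–40.
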